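# THE MINIMAX UNIFORM RATE FOR THE INTENSITY OF A COUNTING PROCESS UNDER INVERSE MOMENT CONDITIONS ON THE RISK SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log intensity in Aalen's multiplicative model is assumed to lie in a Sobolev ball of order $p>1$. The predictable exposure $Y$ is only required to make the $q$-th moment of $n/\max(Y(t),1)$ bounded uniformly in $t$, for some $q\ge1$. The minimax rate in the uniform norm is shown to be $n^{-p/(2p+1+1/q)}$ if $q<2p-1$, and $(\log n/n)^{(2p-1)/(4p)}$ otherwise. In the first case one estimator attains the rate for unknown $p$ with no logarithmic loss, given $q$ and upper bounds for $p$ and for the absolute log intensity. The case $q=1$ covers the moment conditions of Antoniadis (1989). Under those conditions alone, and for derivative penalties, no choice of smoothing parameter improves the exponent $(2p-1)/(4p+2)$ that he gave for his penalized likelihood estimator, whereas the minimax exponent is $p/(2p+2)$. His estimator is rate optimal when $p$ equals the order of the penalty and the conditions are imposed only on average over time.

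*Key words and phrases:* Counting processes, multiplicative intensity, minimax lower bounds, penalized likelihood, adaptive estimation, Sobolev spaces.

## 1. Introduction

We study how accurately the function $\theta=\log\alpha$ can be recovered, in the uniform norm, from a counting process with stochastic intensity $Y(t)\alpha(t)$. The model is that of Aalen (1978). The exposure $Y$ is observed, and is typically the number at risk among $n$ individuals.

Antoniadis (1989), following Silverman (1982), estimated $\theta$ by a penalized likelihood method with a penalty of order $m$ and smoothing parameter $\lambda=h^{2m}$. For $\theta$ in the Sobolev space $H^p$, $p\ge m>1$, his Theorem 4.2 gives the squared uniform error as

$$O_P\{h^{-\varepsilon}(n^{-1}h^{-2}+h^{2p-1})\}. \tag{1.1}$$

The best $h$ yields the rate $n^{-(2p-1)/(4p+2)}$, up to an arbitrarily small power of $n$. Since kernel theory suggests $\log n/(nh)$ in place of $n^{-1}h^{-2}$, the bound looks wasteful. However, the moment estimates behind it (his Lemma 4.2) use only the law of $Y(t)$ at each fixed time. They allow the risk set to be badly depleted during a short random period. His further assumption that $n/Y$ converges uniformly does not enter those estimates. Our question is how far the rate can be improved under fixed-time conditions alone.

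Known minimax results concern other situations. With evenly spread information, the uniform rate over a ball of $H^p$ is $(\log n/n)^{(2p-1)/(4p)}$; see Donoho *et al.* (1995) for Gaussian observations, and Castillo and van der Pas (2021) for the Hölder analogue with censored data. Reynaud-Bouret (2006) treats general Aalen models with a quadratic loss weighted by the exposure. Delattre and Gaïffas (2011) obtain random pointwise rates in regression with martingale errors.

The closest work is on regression with a design density that vanishes at fixed points. At a zero of order $\beta$, Gaïffas (2005) found the pointwise rate $n^{-s/(2s+1+\beta)}$ for Hölder smoothness $s$. Adaptation to $s$ then costs a logarithm (Gaïffas (2007)), as in Lepski (1990). Global losses are studied by Gaïffas (2009) and Antoniadis *et al.* (2014). A function in $H^p$ has Hölder smoothness $p-1/2$, and the values $s=p-1/2$, $\beta=1$ give exactly the exponent obtained from (1.1). This suggests that (1.1) is minimax.

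It is not. A fixed-time condition forces a severe depletion to have a random location, so it rarely falls where $\theta$ is roughest. We show that the missing half derivative can be recovered, for every predictable exposure satisfying the condition, and that adaptation costs no logarithm. We also find that exactly $2p-1$ inverse moments are needed for the classical rate. For $p=m=2$ and one inverse moment, the exponent is $3/10$ for Antoniadis' estimator, at most $15/46$ for ordinary penalized likelihood, and $1/3$ for the best estimator. The classical exponent is $3/8$.

Section 2 sets out the assumptions. Section 3 gives the lower bounds, by standard testing arguments. Section 4, which is the main part of the work, constructs estimators that attain them. Section 5 treats penalized likelihood. Section 6 contains examples, one of which satisfies all of Antoniadis' conditions on the exposure.

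## 2. The model—assumptions and notation

We observe $(N,Y)$ on $[0,1]$. Here $Y\ge0$ is predictable, $E\int Y\,dt<\infty$, and $N$ is a counting process such that

$$M(t)=N(t)-\int_0^tY(s)\alpha(s)\,ds,\qquad \alpha=e^\theta,$$

is a martingale. A *model* consists of $\theta$ and such a pair of processes. The law of $Y$ is unknown, and $Y$ may depend on $\theta$ and on the past of $N$. Put $Y^*=\max(Y,1)$ and $J=1_{\{Y>0\}}$, with $J/Y=0$ when $Y=0$. Fix $K,L>0$ and $B\ge3$.

ASSUMPTION A$_p$. $\ \|\theta\|_{H^p}\le L$ and $\|\theta\|_\infty\le K$, where $p>1$ is real.

ASSUMPTION B$_q$. $\ \sup_t E[(n/Y^*(t))^q]\le B$, where $q\ge1$ is real.

Let $\mathscr M_n(p,q)$ be the class of models satisfying both assumptions. For comparison, Antoniadis' conditions on the exposure are:

- B(i): $P(Y(t)=0)=o(1/n)$ uniformly in $t$.
- B(ii): $nE[J(t)/Y(t)]$ is bounded away from zero and infinity.
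- B(iii): $nJ/Y$ converges uniformly in probability to a continuous function.

Since $1/Y^*\le J/Y+1-J$, conditions B(i) and B(ii) imply B$_1$ for some $B$.

Throughout,

$$r_n=\begin{cases}n^{-p/(2p+1+1/q)},&q<2p-1,\\[2pt](\log n/n)^{(2p-1)/(4p)},&q\ge2p-1.\end{cases} \tag{2.1}$$

Note that $q<2p-1$ is equivalent to $p/(2p+1+1/q)<(2p-1)/(4p)$. We take $n$ large. Positive constants $c,C$ do not depend on $n$ or on the model within its class. For a random variable $X$ we write $|X|_s=(E|X|^s)^{1/s}$.

Two constructions will recur. Fix $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le\max\varphi=1$. A *bump* of height $a$ on $(x,x+h]$ is the function $a\varphi((t-x)/h)$. Its $H^p$ norm is at most $Cah^{1/2-p}$, and a sum of such bumps on disjoint intervals has norm at most $Cah^{-p}$. These bounds are immediate for integer $p$ and follow by interpolation otherwise.

An *outage* on an interval $I=(x,x+\tau]$ is the exposure

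$$Y=\lceil n\tau^{1/q}\rceil\ \text{ on }I,\qquad Y=n\ \text{ elsewhere}. \tag{2.2}$$

The interval is drawn at time zero from a law not depending on $\theta$, and $N$ is a Poisson process given $I$. If $P(t\in I)\le2\tau$ for every $t$, then $1\le E[(n/Y(t))^q]\le3$. In that case B$_q$, B(i) and B(ii) all hold.

## 3. A lower bound for all estimators

THEOREM 3.1. *For $p>1$ and $q\ge1$ there is $c>0$ such that every estimator $\hat\theta$ satisfies*

$$\sup_{\mathscr M_n(p,q)}P(\|\hat\theta-\theta\|_\infty\ge cr_n)\ge\tfrac14 .$$

*The bound holds for a single known law of $Y$ which satisfies* B(i) *and* B(ii).

PROOF. Suppose $q<2p-1$. Divide $(0,1]$ into $D=\lceil n^{1/(2p+1+1/q)}\rceil$ cells of length $h=1/D$, and put an outage on a uniformly chosen cell $U$. For $\omega\in\{0,1\}^D$, let $\theta_\omega$ be the sum of bumps of height $a=c_0h^p$ on the cells with $\omega_k=1$. For small $c_0\le1/2$, all these functions satisfy A$_p$.

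Give $\omega$ the uniform distribution, and condition on $U$ and on all coordinates of $\omega$ except $\omega_U$. Two equally likely Poisson laws remain. If $g$ is the bump on cell $U$, their Kullback divergence is

$$\int Y(e^g-1-g)\,dt\le 2nh^{1+1/q}a^2\le2c_0^2 .$$

By Pinsker's inequality their total variation distance is at most $1/2$. The two log intensities are at uniform distance $a$. Hence the conditional probability of an error of at least $a/2$ is at least $1/4$. After averaging, this bound holds unconditionally for some fixed $\omega$, and $a\asymp r_n$.

For $q\ge2p-1$ the argument is the classical one. Take $Y\equiv n$, $D=\lceil(n/\log n)^{1/(2p)}\rceil$ and $h=1/D$. Consider the zero function and the $D$ single bumps of height $a=c_0h^{p-1/2}\asymp r_n$. They are $a$-separated, and their divergences from the zero function are at most $Cnha^2\le Cc_0^2\log D$. For small $c_0$, Fano's inequality (Tsybakov (2009), Chapter 2) completes the proof. □

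## 4. Estimators attaining the bound

### 4.1 *Preliminary estimates*

Fix $\bar p\ge p$, and take a sufficiently regular orthonormal wavelet basis $(\psi_{jk})_{j\ge j_0}$ of $L^2[0,1]$ as in Cohen *et al.* (1993). The coarsest scaling functions are counted in level $j_0$. We use the following properties.

Level $j$ has at most $C2^j$ functions. They are bounded by $C2^{j/2}$ and supported in intervals $S_{jk}\subset[0,1]$, which have length comparable to $2^{-j}$ and bounded overlap. Hence

$$\Big\|\sum_kd_k\psi_{jk}\Big\|_\infty\le C2^{j/2}\max_k|d_k|. \tag{4.1}$$

With $c_{jk}=\int\alpha\psi_{jk}$ and $e_j=\sum_kc_{jk}^2$, one has

$$\sum_j4^{jp}e_j\le C\|\alpha\|_{H^p}^2\le C. \tag{4.2}$$

The last inequality holds because $H^p$ is a Banach algebra.

We also use two martingale facts. Let $g$ be bounded and predictable. First,

$$\exp\Big\{\int_0^tg\,dM-\int_0^t(e^g-1-g)Y\alpha\,ds\Big\} \tag{4.3}$$

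is a supermartingale. Second, the Burkholder–Rosenthal inequality (see Marinelli and Röckner (2014)) gives

$$E\sup_t\Big|\int_0^tg\,dM\Big|^{2q}\le CE\Big(\int g^2Y\alpha\Big)^q+CE\int|g|^{2q}Y\alpha . \tag{4.4}$$

Only levels with $4^j\le n$ will be estimated. For these levels and $u\ge1$, define

$$V_{jk}=1+\frac1{|S_{jk}|}\int_{S_{jk}}\frac n{Y^*}\,dt,\qquad
\hat c_{jk}(u)=\int\frac{\psi_{jk}\,dN}{\max(Y,2^{j/2}u)} .$$

The observable quantity $V_{jk}$ measures the local inflation of variance. It satisfies $1<V_{jk}\le n+1$, and $EV_{jk}^q\le C$ by Jensen's inequality. The floor in the denominator of $\hat c_{jk}$ trades bias for exponential tails, as in robust estimation of a mean (compare Catoni (2012)).

LEMMA 4.1. *There is $C_1$, depending only on $K$ and the basis, such that for fixed $u\ge1$ and $x>0$,*

$$P\big(|\hat c_{jk}(u)-c_{jk}|>C_1uV_{jk}/n+x/u\big)\le2e^{-x}.$$

PROOF. Drop the indices and put $y=2^{j/2}u$. Then $\hat c(u)-c=Z(1)-R$, where

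$$Z(t)=\int_0^t\frac{\psi\,dM}{\max(Y,y)},\qquad R=\int\psi\,\alpha\,(1-Y/y)_+\,dt .$$

Since $(1-Y/y)_+\le\min(1,y/Y^*)$ and $Y/\max(Y,y)^2\le1/Y^*$, we have

$$|R|\le C\min(2^{-j/2},\,uV/n),\qquad \langle Z\rangle(1)\le CV/n. \tag{4.5}$$

The integrand of $Z$ is bounded by $C/u$. Take $g$ in (4.3) to be $\pm u$ times this integrand, so that $e^g-1-g\le Cg^2$. This gives $E\exp\{\pm uZ(1)-Cu^2V/n\}\le1$, and Markov's inequality finishes the proof. □

A union bound based on Lemma 4.1 loses a logarithm of the number of coefficients. The next lemma replaces that number by $2^jz^{-q}$, which bounds, up to a constant, the expected number with inflation above $z$. Put

$$u_j(z)=(n/z)^{1/2}\quad(1\le z<2^{j/q}),\qquad u_j(\infty)=2^{j/2},$$

$$W_j(z)=\max_{k:\,V_{jk}\le z}|\hat c_{jk}(u_j(z))-c_{jk}|.$$

An empty maximum is zero, and $W_j(0)=0$.

LEMMA 4.2. *One has $EW_j(\infty)^2\le C2^{j/q}/n$ and, for $1\le z<2^{j/q}$,*

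$$EW_j(z)^2\le C\,\frac zn\,\{1+\log(2^jz^{-q})\}^2 .$$

PROOF. In both cases $u=u_j(z)\ge2^{j/2}$, because $4^j\le n$. Thus $y\ge2^j$ in the notation of the previous proof. Since $Y/\max(Y,y)^{2q}\le y^{1-q}(Y^*)^{-q}$, inequalities (4.4) and (4.5) give

$$E\sup_t|Z(t)|^{2q}\le Cn^{-q}+C2^{j(q-1)}y^{1-q}n^{-q}\le Cn^{-q}. \tag{4.6}$$

Let $z=\infty$. Bounding the minimum in (4.5) by the geometric mean gives $|R|\le C(V/n)^{1/2}$. Summation over $k$ then yields $EW_j(\infty)^{2q}\le C2^jn^{-q}$, which implies the first assertion.

Let $z$ be finite, and let $\sigma$ be the first time at which $|Z|\ge1/u$. By (4.6),

$$P(\sigma\le1)\le Cu^{2q}n^{-q}=Cz^{-q}.$$

On this event $|Z(\sigma)|\le C/u$, since the jumps are at most $C/u$. Apply (4.3) from time $\sigma$ onwards, conditionally on the past, to obtain

$$P\big(\sigma\le1,\ |Z(1)-Z(\sigma)|>CuV/n+x/u\big)\le Cz^{-q}e^{-x}.$$

If $V\le z$, then $uV/n\le1/u$ and $|R|\le C/u$. Summing over $k$, we find

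$$P(uW_j(z)>C+x)\le C2^jz^{-q}e^{-x}.$$

Integration of this tail bound, capped at one, proves the second assertion. □

### 4.2 *The adaptive estimator*

We start with a wavelet thresholding estimator in the manner of Donoho *et al.* (1995). Let $\check c_{jk}=\hat c_{jk}(u)$, where $u$ is the largest power of two not exceeding $(n\log n/V_{jk})^{1/2}$. Put

$$t_{jk}=(C_1+6)(V_{jk}\log n/n)^{1/2},\qquad \tilde c_{jk}=\check c_{jk}1_{\{|\check c_{jk}|>2t_{jk}\}} .$$

Apply Lemma 4.1 with $x=3\log n$ to the $O(n^{1/2}\log n)$ possible triples $(j,k,u)$. It follows that the event

$$\Omega=\{|\check c_{jk}-c_{jk}|\le t_{jk}\text{ for all }j,k\}$$

has probability at least $1-C/n$. On $\Omega$,

$$|\tilde c_{jk}-c_{jk}|\le3\min(|c_{jk}|,t_{jk}),\qquad|\tilde c_{jk}|\le2|c_{jk}|, \tag{4.7}$$

and $|\tilde c_{jk}|\ge\frac23|c_{jk}|$ whenever $|c_{jk}|>3t_{jk}$.

A poorly observed coefficient may be worth keeping even though it fails this test. We decide by looking at the other coefficients of its level. Put

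$$\hat e_j=\sum_k\tilde c_{jk}^2,\qquad \zeta_j=(n\hat e_j)^{1/(q+1)} .$$

Let $\hat z_j=0$ if $\zeta_j<1$, and $\hat z_j=\infty$ if $\zeta_j\ge2^{j/q}$. Otherwise let $\hat z_j$ be the largest power of two not exceeding $\zeta_j$. Define

$$c_{jk}^*=\begin{cases}\hat c_{jk}(u_j(\hat z_j)),&V_{jk}\le\hat z_j,\\ \tilde c_{jk},&V_{jk}>\hat z_j.\end{cases}$$

Finally, clip $\sum_{4^j\le n}\sum_kc^*_{jk}\psi_{jk}$ to $[e^{-K},e^K]$, and let $\theta^*$ be the logarithm of the result.

The cutoff balances the variance $z/n$ of a retained coefficient against the bound $e_jz^{-q}$ on the expected energy of the others. Level energies were used for thresholding by Kerkyacharian *et al.* (1996). Here they determine a cutoff on the exposure.

THEOREM 4.1. *Let $q\ge1$. The estimator $\theta^*$ is constructed from $n,q,K,\bar p$ and the data alone. For every $p\in((q+1)/2,\bar p]$ and all $L,B$,*

$$\sup_{\mathscr M_n(p,q)}E\|\theta^*-\theta\|_\infty^2\le Cn^{-2p/(2p+1+1/q)} .$$

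PROOF. Because of the clipping, $\Omega^c$ contributes $O(1/n)$ to the risk, and on $\Omega$ it suffices to bound the error in $\alpha$. By (4.1) and (4.2), the omitted levels contribute at most $Cn^{-(2p-1)/4}\le Cr_n$ to that error. Put

$$X_j=\max_{k:\,V_{jk}>\hat z_j}\min(|c_{jk}|,t_{jk}).$$

By (4.1), (4.7) and Minkowski's inequality, it remains to prove

$$\sum_j2^{j/2}\big\{|W_j(\hat z_j)1_\Omega|_2+|X_j1_\Omega|_2\big\}\le Cr_n. \tag{4.8}$$

Define

$$z_j=(n4^{-jp})^{1/(q+1)},\qquad a_j=(2^{j(1+1/q)}/n)^{1/2},\qquad b_j=(2^jz_j/n)^{1/2}.$$

Let $j_*$ be the real number with $2^{-j_*p}=r_n$. Then

$$a_j=r_n2^{\mu(j-j_*)},\qquad b_j=r_n2^{-\eta(j-j_*)},\qquad z_j2^{-j/q}=(b_j/a_j)^2, \tag{4.9}$$

where $\mu=(q+1)/(2q)$ and $\eta=p/(q+1)-1/2$. The hypothesis on $p$ says that $\eta>0$.

*The terms $W_j$.* On $\Omega$ we have $\hat e_j\le4e_j\le C4^{-jp}$, so $\zeta_j\le Cz_j$. In particular, $\hat z_j=\infty$ is possible only if $Cz_j\ge2^{j/q}$. For any $\delta\in(0,1)$, the second bound of Lemma 4.2 is at most $Cn^{-1}2^{j/q}(z2^{-j/q})^{1-\delta}$. Summing the bounds of that lemma over the possible values of $\hat z_j$ gives

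$$2^{j/2}|W_j(\hat z_j)1_\Omega|_2\le Ca_j\min(1,b_j/a_j)^{1-\delta}.$$

Choose $\delta$ with $\mu\delta<\eta(1-\delta)$. By (4.9), these bounds decrease geometrically on both sides of $j_*$, and their sum is at most $Cr_n$.

*Small coefficients in $X_j$.* Put $s=n^{-1/2+\varepsilon}$. The indices with $|c_{jk}|\le s$ contribute to (4.8) at most

$$\sum_j2^{j/2}\min(s,C2^{-jp})\le Cn^{-(1-2\varepsilon)(2p-1)/(4p)}.$$

Since $q<2p-1$, we can fix $\varepsilon>0$ so small that this is at most $Cr_n$.

*Large coefficients in $X_j$.* Let $\mathscr K_j=\{k:|c_{jk}|>s\}$, which we may assume nonempty, and let $e_j'=\sum_{k\in\mathscr K_j}c_{jk}^2$. Both are deterministic. Consider the event

$$F_j=\Big\{\sum_{k\in\mathscr K_j}c_{jk}^21_{\{3t_{jk}>s\}}>e_j'/2\Big\}.$$

As $EV_{jk}\le C$, we have $P(3t_{jk}>s)\le Cn^{-\varepsilon}$. Markov's inequality then gives $P(F_j)\le Cn^{-\varepsilon}$.

On $\Omega\setminus F_j$ we have $\hat e_j\ge\frac29e_j'$. Since $ne_j'\ge n^{2\varepsilon}$, it follows that $\zeta_j\ge1$ and

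$$\hat z_j\ge z_j':=\tfrac12\big(\tfrac29ne_j'\big)^{1/(q+1)}.$$

If $z_j'\ge2^{j/q}$, then $\hat z_j=\infty$ and $X_j=0$ on this event. Otherwise the mean square contribution of $\mathscr K_j$ to $X_j$ on this event is at most

$$E\sum_{k\in\mathscr K_j}c_{jk}^21_{\{V_{jk}>z_j'\}}\le Ce_j'(z_j')^{-q}\le\frac{Cz_j'}n\le\frac Cn\min(2^{j/q},z_j).$$

The resulting contribution to (4.8) is at most $C\sum_j\min(a_j,b_j)\le Cr_n$.

On $F_j$ we use $X_j\le T_j:=\max_k\min(|c_{jk}|,t_{jk})$. Observe that

$$ET_j^{2q}\le\sum_kEt_{jk}^{2q}\le C2^j\Big(\frac{\log n}n\Big)^q,\qquad
ET_j^{2q+2}\le\sum_kc_{jk}^2Et_{jk}^{2q}\le C4^{-jp}\Big(\frac{\log n}n\Big)^q .$$

Since $q\ge1$, these imply

$$2^{j/2}|T_j|_2\le Ca_j\sqrt{\log n},\qquad2^{j/2}|T_j|_4\le Cb_j\sqrt{\log n}. \tag{4.10}$$

Using $|T_j1_{F_j}|_2\le|T_j|_4P(F_j)^{1/4}$ and (4.9), we obtain

$$\sum_j2^{j/2}|T_j1_{F_j}|_2\le C\sqrt{\log n}\sum_j\min(a_j,n^{-\varepsilon/4}b_j)
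\le Cr_n\sqrt{\log n}\;n^{-\varepsilon\mu/(4\mu+4\eta)} .$$

This is $o(r_n)$, and (4.8) is proved. □

### 4.3 *The minimax rate*

THEOREM 4.2. *For all $p>1$ and $q\ge1$, with $r_n$ given by* (2.1),

$$\inf_{\hat\theta}\ \sup_{\mathscr M_n(p,q)}E\|\hat\theta-\theta\|_\infty^2\asymp r_n^2 .$$

PROOF. By Theorems 3.1 and 4.1, only the upper bound for $q\ge2p-1$ remains. The classes decrease as $q$ increases, so we may take $q=2p-1$. The geometric decay in (4.9) is now lost, and we choose a resolution level locally instead.

For $j>j_0$, let $\alpha_j$ be the projection of $\alpha$ on the scaling functions of level $j$. These functions have the same size and support properties as the wavelets. We may therefore estimate their coefficients by the recipe used for $\check c_{jk}$, obtaining an estimator $\check\alpha_j$.

For a dyadic interval $I$ of length $2^{-j}$, let $V_I$ be the largest inflation factor among the boundedly many scaling functions whose supports meet $I$. Then $V_I>1$ and $EV_I^q\le C$. Outside an event of probability $O(1/n)$, Lemma 4.1 gives, for all such $I$ with $4^j\le n$,

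$$\sup_I|\check\alpha_j-\alpha_j|\le C(2^jV_I\log n/n)^{1/2}. \tag{4.11}$$

Choose an integer $j_1$ with $2^{j_1}\asymp(n/\log n)^{1/(2p)}$, so that $r_n^2\asymp2^{j_1}\log n/n\asymp2^{-j_1q}$. For $j_0<j\le j_1$, call $I$ *good* if $V_I\le2^{j_1-j}$, and *bad* otherwise. Every interval of level $j_1$ is bad, and

$$P(I\text{ is bad})\le Cr_n^22^{jq}. \tag{4.12}$$

At each $t$, use $\check\alpha_j(t)$ with $j$ the level of the shortest good interval containing $t$, or use the value 1 if there is none. Then clip and take logarithms as before.

By (4.12) at level $j_0+1$, the default value is needed somewhere with probability $O(r_n^2)$. On good intervals the right side of (4.11) is at most $Cr_n$. It remains to bound the bias.

Put $\beta_I=\sup_I|\alpha-\alpha_j|$. Every selected interval has a bad half. By (4.12), the expected maximal squared bias is therefore at most

$$Cr_n^2\sum_j2^{j(2p-1)}\sum_{|I|=2^{-j}}\beta_I^2 . \tag{4.13}$$

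For $l\ge j$, each $S_{lk}$ meets boundedly many intervals of level $j$. The wavelet expansion of $\alpha-\alpha_j$ and Minkowski's inequality give

$$2^{j(p-1/2)}\Big(\sum_{|I|=2^{-j}}\beta_I^2\Big)^{1/2}\le C\sum_{l\ge j}2^{-(l-j)(p-1/2)}\,2^{lp}e_l^{1/2}.$$

By (4.2) and Young's convolution inequality, the right side has bounded $\ell^2$ norm in $j$. Hence (4.13) is $O(r_n^2)$. □

## 5. Penalized likelihood estimators

Let $m\ge1$ be an integer, let $\gamma\in\{0,1\}$, and put $w=J(Y/n)^\gamma$. Let $\hat\theta_{\gamma,\lambda}$ be any minimizer over $H^m$ of

$$A_{\gamma,\lambda}(f)=\int we^f\,dt-\int\frac{wf}Y\,dN+\frac\lambda2\int(f^{(m)})^2dt .$$

If there is no minimizer, the error is taken to be infinite. The case $\gamma=0$ is Antoniadis' criterion (3.5) with the derivative penalty. The case $\gamma=1$ is ordinary penalized likelihood.

### 5.1 *A lower bound for every smoothing parameter*

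THEOREM 5.1. *Let $p>1$ and $q\ge1$, and put*

$$\nu=\frac{2m(q+1)}{2mq+\gamma},\qquad\rho_n=n^{-(2p-1)/(4p-2+2\nu)} .$$

*There are models in $\mathscr M_n(p,q)$, satisfying* B(i) *and* B(ii), *with the following property. For each $\varepsilon>0$ there is $c>0$ such that*

$$\liminf_nP\big(\|\hat\theta_{\gamma,\lambda}-\theta\|_\infty\ge c\rho_n\ \text{ for all }\lambda>0\big)\ge1-\varepsilon .$$

PROOF. Put $h=n^{-1/(2p-1+\nu)}$, so that $\rho_n=h^{p-1/2}$. Let $\theta$ be the bump of height $c_0\rho_n$ on $(0,h]$. Divide $(1/2,1]$ into equal cells of length $\tau\asymp h^{\nu q/(q+1)}$, and put an outage on a uniformly chosen cell. These choices give

$$\tau^{2m+\gamma/q}\asymp h^{2m},\qquad n\tau^{1+1/q}\asymp\rho_n^{-2}. \tag{5.1}$$

Let $\hat\theta$ be a minimizer for some $\lambda$. We may assume that $\Delta=\|\hat\theta-\theta\|_\infty\le1$. For $g\in C_c^\infty(0,1)$, the Euler equation and integration by parts give

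$$\int\frac{wg}Y\,dM-\lambda\int\theta^{(m)}g^{(m)}
=\int w(e^{\hat\theta}-e^\theta)g+(-1)^m\lambda\int(\hat\theta-\theta)g^{(2m)} .$$

Consequently

$$\Big|\int\frac{wg}Y\,dM-\lambda\int\theta^{(m)}g^{(m)}\Big|\le C\Delta\Big(\int w|g|+\lambda\int|g^{(2m)}|\Big). \tag{5.2}$$

Suppose $\lambda\ge h^{2m}$, and take $g=\varphi(\cdot/h)$. On its support $Y=n$ and $w=1$. The bracket in (5.2) is at most $C\lambda h^{1-2m}$, while $\lambda\int\theta^{(m)}g^{(m)}=c\rho_n\lambda h^{1-2m}$. Thus

$$C\Delta\ge c\rho_n-\frac1{nh}\Big|\int g\,dM\Big| .$$

The last term does not involve $\lambda$. It is $O_P((nh)^{-1/2})$, which is $o_P(\rho_n)$ because $\nu>1$.

Suppose $\lambda<h^{2m}$, and let $g$ be the bump of height one on the outage cell. There $\theta=0$, and $w$ is a constant comparable to $\tau^{\gamma/q}$. By (5.1), the bracket in (5.2) is at most $Cw\tau$. Thus

$$C\Delta\ge\Big|\frac1\tau\int\frac gY\,dM\Big| .$$

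This variable does not involve $\lambda$ either. Its variance is comparable to $\rho_n^2$, by (5.1). After standardization it is asymptotically normal, since it is a centered Poisson integral and the expected count in the cell tends to infinity. The two cases together prove the theorem. □

*Remarks.*

1. The theorem covers every data-dependent choice of $\lambda$. For $\gamma=0$ and $q=1$ it gives $\rho_n=n^{-(2p-1)/(4p+2)}$, the rate obtained from (1.1).

2. The ratio $\rho_n/r_n$ grows as a power of $n$ whenever $\gamma(2p-1)<2mq$. Thus Antoniadis' estimator is not rate optimal on any of the classes $\mathscr M_n(p,q)$. Ordinary penalized likelihood is not rate optimal when $p<mq+1/2$, which includes $p=m$.

3. The function need not change with $n$. Take $\theta(t)=c_0\sum_{i\ge2}i^{-2}2^{-i(p-1/2)}\varphi(2^it-1)$, which satisfies A$_p$ for small $c_0$. In the first case of the proof, use $g(t)=\varphi(2^it-1)$ with $2^{-i}\asymp h$. The conclusion then holds with $\rho_n/\log^2n$ in place of $\rho_n$.

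### 5.2 *A class on which Antoniadis' rate is minimax*

Let $\bar{\mathscr M}_n(p)$ be the class of models satisfying A$_p$ and the time-averaged condition

$$nE\int_0^1(J/Y+1-J)\,dt\le B. \tag{5.3}$$

Put $\bar r_n(p)=n^{-(2p-1)/(4p+2)}$. Let $\bar R_n(\hat\theta,p)$ be the supremum of $E\min(1,\|\hat\theta-\theta\|_\infty^2)$ over $\bar{\mathscr M}_n(p)$.

THEOREM 5.2.

(i) *If $p=m\ge2$ is an integer and $\lambda=n^{-2m/(2m+1)}$, then $\bar R_n(\hat\theta_{0,\lambda},m)\le C\bar r_n(m)^2$.*

(ii) *For $p>1$, every estimator satisfies $\bar R_n(\hat\theta,p)\ge c\bar r_n(p)^2$.*

(iii) *No sequence of estimators satisfies $\bar R_n(\hat\theta,p)=O(\bar r_n(p)^2)$ for two different values of $p>1$.*

Part (i) uses a standard convexity argument (compare Huang and Su (2021)), and part (iii) uses the argument of Lepski (1990).

PROOF. (i) Put $h=\lambda^{1/(2m)}$ and $\|f\|_\lambda^2=\int\alpha f^2+\lambda\int(f^{(m)})^2$. Sobolev's inequality on intervals of length $h$ gives $\|f\|_\infty^2\le C_2h^{-1}\|f\|_\lambda^2$. Hence any orthonormal basis $(f_i)$ for this norm satisfies $\sum_if_i(t)^2\le C_2/h$.

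Let $\Lambda$ be the norm of the linear functional

$$f\mapsto\int\frac{fJ}Y\,dM-\lambda\int\theta^{(m)}f^{(m)} .$$

Expansion in $(f_i)$ and (5.3) give $E\Lambda^2\le C\{(nh)^{-1}+\lambda\}$. Also $G=\int(1-J)\,dt$ satisfies $EG\le B/n$.

Since $e^x-1-x\ge x^2/3$ for $|x|\le1$, every $f$ with $\|f\|_\lambda^2\le h/C_2$ satisfies

$$A_{0,\lambda}(\theta+f)-A_{0,\lambda}(\theta)\ge(\tfrac13-CG/h)\|f\|_\lambda^2-\Lambda\|f\|_\lambda .$$

Suppose that $CG/h\le1/12$ and $16\Lambda^2<h/C_2$. By convexity, the left side is then positive whenever $\|f\|_\lambda>4\Lambda$. Weak lower semicontinuity shows that a minimizer exists, and every minimizer is within $4\Lambda$ of $\theta$ in this norm.

Whether or not these two conditions hold, the truncated loss is therefore at most $C(\Lambda^2+G)/h$. Its expectation is at most $C(n^{-1}h^{-2}+h^{2m-1})$, which proves (i).

(ii) Fix $Q\ge1$ and put $h=(Q/n)^{1/(2p+1)}$. Use the outage (2.2), with $q=1$, on the fixed interval $(0,h]$. It satisfies (5.3). Let $P_0$ correspond to $\theta=0$, and $P_1$ to the bump $g$ of height $a=c_0h^{p-1/2}$ on that interval. Then

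$$E_0(dP_1/dP_0)^2=\exp\int Y(e^g-1)^2dt\le\exp(Cc_0^2Q). \tag{5.4}$$

With $Q=1$ and small $c_0$, the two-point argument of Theorem 3.1 gives (ii).

(iii) Suppose the rate is attained for some $p'>p$. In the construction just given, $P_0(\|\hat\theta\|_\infty\ge a/2)\to0$. By (5.4) and the Schwarz inequality, the same holds under $P_1$. Hence

$$\liminf_n\bar R_n(\hat\theta,p)/\bar r_n(p)^2\ge cQ^{(2p-1)/(2p+1)},$$

where $c$ does not depend on $Q$. Since $Q$ is arbitrary, the rate is not attained for $p$. □

## 6. Examples

*Example 6.1.* (A rare interruption of follow-up) Suppose $n$ individuals are monitored for recurrent events. With probability $\pi_n$, all but $\lceil nh\rceil$ of them go unobserved during a randomly chosen cell of length $h$, as in the proof of Theorem 3.1 with $q=1$. Otherwise $Y\equiv n$.

If $\pi_n\to0$, however slowly, then B(i), B(ii) and B(iii) all hold. Conditioning on the interruption and applying Theorems 3.1 and 4.1, we find for $p>1$ that

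$$c\pi_nn^{-p/(p+1)}\le\inf_{\hat\theta}\ \sup_{\theta\text{ satisfying A}_p}E\|\hat\theta-\theta\|_\infty^2\le Cn^{-p/(p+1)} .$$

Thus, for the mean squared uniform error, $p/(p+1)$ remains the best possible exponent under Antoniadis' full set of conditions on the exposure. Using instead the interruption of Theorem 5.1, his estimator has maximal risk at least $c\pi_nn^{-(2p-1)/(2p+1)}$, however $\lambda$ is chosen. These statements concern expectations. We do not claim the corresponding lower bounds in probability under B(iii).

*Example 6.2.* (A fixed random profile) Let $Y(t)=n|t-U|^\beta$, where $U$ is uniform on $[0,1]$ and $0<\beta<1/q$. Then B$_q$ holds for any $B\ge2/(1-\beta q)$. The cell of length $h$ containing $U$ has total exposure at most $nh^{1+\beta}$. The proof of Theorem 3.1 therefore gives the lower bound $cn^{-p/(2p+1+\beta)}$. Letting $\beta\uparrow1/q$ shows that the first exponent in (2.1) is approached by exposures for which $Y/n$ does not depend on $n$.

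*Example 6.3.* (Conditioning on the exposure) Take $q=1$, and put an outage on one of $\lceil n^{1/(2p+1)}\rceil$ equal cells, chosen uniformly. Its position is ancillary. Given any position, the minimax error is at least $cn^{-(2p-1)/(4p+2)}$, by the proof of Theorem 5.2(ii). The unconditional minimax error is $O(n^{-p/(2p+2)})$, by Theorem 4.1. The two differ by a power of $n$, because the least favorable function changes with the position. The effect is related to the ancillarity paradox of Brown (1990).

## 7. General remarks

Theorems 4.1 and 5.2 show what is gained by imposing the moment bound at every time rather than on average. The minimax exponent rises from $(2p-1)/(4p+2)$ to $p/(2p+2)$ for integer $p\ge2$, and adaptation without loss becomes possible.

Several questions are left open. The estimator $\theta^*$ uses the value of $q$. The coefficients $\tilde c_{jk}$ do not, and by (4.10) they attain $r_n\sqrt{\log n}$ when $q<2p-1$. We do not know whether some loss is unavoidable for unknown $q$. The lower bound of Theorem 5.1 has been matched by an upper bound only for $\gamma=0$, $q=1$ and $p=m$, under (5.3). Exact constants and the range $q<1$ have not been considered.

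## REFERENCES

Aalen, O. (1978). Nonparametric inference for a family of counting processes, *Ann. Statist.*, **6**, 701–726.

Antoniadis, A. (1989). A penalty method for nonparametric estimation of the intensity function of a counting process, *Ann. Inst. Statist. Math.*, **41**, 781–807.

Antoniadis, A., Pensky, M. and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity, *ESAIM Probab. Stat.*, **18**, 1–41.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression, *Ann. Statist.*, **18**, 471–493.

Castillo, I. and van der Pas, S. (2021). Multiscale Bayesian survival analysis, *Ann. Statist.*, **49**, 3559–3582.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study, *Ann. Inst. H. Poincaré Probab. Statist.*, **48**, 1148–1185.

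Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms, *Appl. Comput. Harmon. Anal.*, **1**, 54–81.

Delattre, S. and Gaïffas, S. (2011). Nonparametric regression with martingale increment errors, *Stochastic Process. Appl.*, **121**, 2899–2924.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? (with discussion), *J. Roy. Statist. Soc. Ser. B*, **57**, 301–369.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design, *Math. Methods Statist.*, **14**, 1–27.

Gaïffas, S. (2007). On pointwise adaptive curve estimation based on inhomogeneous data, *ESAIM Probab. Stat.*, **11**, 344–364.

Gaïffas, S. (2009). Uniform estimation of a signal based on inhomogeneous data, *Statist. Sinica*, **19**, 427–447.

Huang, J. Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence, arXiv:2105.06367.

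Kerkyacharian, G., Picard, D. and Tribouley, K. (1996). $L^p$ adaptive density estimation, *Bernoulli*, **2**, 229–247.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, **35**, 454–466.

Marinelli, C. and Röckner, M. (2014). On maximal inequalities for purely discontinuous martingales in infinite dimensions, *Lecture Notes in Math.*, **2123**, 293–315, Springer, Cham.

Reynaud-Bouret, P. (2006). Penalized projection estimators of the Aalen multiplicative intensity, *Bernoulli*, **12**, 633–661.

Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method, *Ann. Statist.*, **10**, 795–810.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.
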